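\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Pcal}{\mathcal{P}}
\DeclareMathOperator*{\expect}{\mathbb{E}}
\newcommand{\indicator}{\mathbf{1}}
\newcommand{\identity}{\mathbf{I}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{A Short Proof of the Benefits of Active Data Collection\\ in Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
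\maketitle

\begin{abstract}
We give a short proof of the theorem of Subedi and Tewari that a bounded linear operator can be learned from $n$ actively chosen queries, with an error governed by the eigenvalue tail of the input covariance kernel. The hypotheses, the estimator, and the constants are unchanged. The original argument truncates the Karhunen--Lo\`eve expansion and controls the remainder. We show that no remainder estimate is needed: once the eigenfunctions are fixed, the theorem follows from one use of Fubini's theorem and one use of Fatou's lemma. We also derive the accompanying minimax lower bound for passive learning from a two-point argument, which improves its constant to the optimal one.
\end{abstract}

\section{Introduction}
Operator learning builds fast surrogates for the solution operators of partial differential equations (PDEs) from solved instances. For a linear PDE, the target is typically a bounded linear operator $\Fcal$ on $L^2(\Xcal)$. A learner sends $n$ input functions to a numerical solver, receives approximate solutions, and returns an estimate $\widehat{\Fcal}_n$. The estimate is judged by its mean squared error on a random input with covariance kernel $K$.

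A solver accepts any input, so the learner is free to design its queries. \citet{subedi2025benefits} quantified the value of this freedom. Let $\lambda_1\geq\lambda_2\geq\ldots$ be the eigenvalues of $K$, and let $\varepsilon$ be the accuracy of the solver. Their main theorem shows that querying the leading $n$ eigenfunctions of $K$ gives an error of at most
\[
\varepsilon^2\sum_{j=1}^n\lambda_j+\norm{\Fcal}_{\op}^2\sum_{j>n}\lambda_j .
\]
They also show that the minimax error with i.i.d.\ training inputs does not tend to zero. In this work, we ask how little is needed to prove these results.

\subsection{Our Contribution}
Our main contribution is a proof of the upper bound (Theorem~\ref{thm:upper}) that consists of two displayed formulas. It rests on two observations. First, the solver error and the unqueried directions can be handled together, because both are values of the single operator $\widehat{\Fcal}_n-\Fcal$ on an eigenbasis. Second, an upper bound does not require the expansion of the random input to converge in mean square. Every realization already equals its expansion in any orthonormal basis, and this is all that Fatou's lemma asks for. The Karhunen--Lo\`eve theorem, Mercer's theorem behind it, and the entire error decomposition thus drop out. The only structural result we use is the spectral theorem, which supplies the eigenvalues in the statement.

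We also simplify the passive lower bound (Theorem~\ref{thm:lower}), so that both sides of the separation are proved here. One coin per input and the two operators $\pm M\identity$ replace the original infinite families of sparse coefficients and random signs.

\subsection{Related Works}
The problem, the estimator, and the separation between active and passive learning are due to \citet{subedi2025benefits}. Theirs is the only proof of Theorem~\ref{thm:upper} that we know of in the literature. \citet{patel2025schrodinger} analyze a similar estimator by a bias--variance decomposition and obtain bounds of a different form, which hold uniformly over Sobolev balls.

Closest to our argument is the classical identity $\expect\norm{Av}^2=\norm{AC^{1/2}}_{\mathrm{HS}}^2$ for a centered random element $v$ with covariance operator $C$. It is used in operator learning by \citet[Equation (2.1)]{dehoop2023convergence}. Our inequality \eqref{eq:fatou} is one half of this identity, so the inequality itself is not new. Likewise, \eqref{eq:orth} is the usual elementary calculation of the covariance of principal component scores \citep[Chapter 7]{hsing2015theoretical}, and applying Fatou's lemma to an orthogonal series is a textbook device. Our point is that these two steps, both carried out below, make up the whole proof. A related result of \citet[Theorem 4.1]{turnage2025optimal} gives mean-square convergence of the basis truncations of a bounded operator, which is the step that we avoid.

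For the lower bound, the idea of hiding the variance in rare, large inputs comes from \citet{subedi2025benefits}. We combine it with Le Cam's two-point method \citep[Chapter 2]{tsybakov2009introduction}.

\section{Preliminaries}
\subsection{Notation}
Fix a compact set $\Xcal\subseteq\reals^d$ with a finite Borel measure $\nu$. The real Hilbert space $L^2(\Xcal)=L^2(\Xcal,\nu)$ is separable, and we write $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ for its inner product and norm. The operator norm is $\norm{\cdot}_{\op}$, and $\identity$ is the identity.

\subsection{Input Distributions and Their Eigenfunctions}\label{sec:process}
Fix a continuous covariance kernel $K:\Xcal\times\Xcal\to\reals$. As in \citet{subedi2025benefits}, $\Pcal(K)$ consists of the laws of all jointly measurable processes $v$ that have sample paths in $L^2(\Xcal)$ and satisfy
\[
\expect[v(x)]=0,\qquad \expect[v(x)\,v(y)]=K(x,y)\qquad\text{for all }x,y\in\Xcal .
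\]

The integral operator $\Ical_K u=\int_{\Xcal}K(\cdot,x)\,u(x)\,d\nu(x)$ is self-adjoint and positive semidefinite, and it is compact because $K$ is square integrable. The spectral theorem states that a compact self-adjoint operator on a separable Hilbert space has an orthonormal basis of eigenvectors, whose eigenvalues tend to zero if the basis is infinite \citep[Theorem VI.16]{reed1980methods}. Given a budget $n$, we may therefore fix an orthonormal basis $(\varphi_j)_{j\geq1}$ of \emph{all} of $L^2(\Xcal)$ such that
\[
\Ical_K\varphi_j=\lambda_j\varphi_j
\]
and $\lambda_1\geq\ldots\geq\lambda_n$ are the $n$ largest eigenvalues. The other basis vectors, including those in the null space of $\Ical_K$, may be listed in any order, since this does not affect $\sum_{j>n}\lambda_j$. If $L^2(\Xcal)$ has finite dimension $N$, all indices stop at $N$ and surplus queries go unused.

\subsection{Problem Setting and Goal}
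The target is an unknown operator $\Fcal:L^2(\Xcal)\to L^2(\Xcal)$. The learner seeks an estimate $\widehat{\Fcal}_n$ whose risk $\expect_{v\sim\mu}\norm{\widehat{\Fcal}_n(v)-\Fcal(v)}^2$ is small for every $\mu\in\Pcal(K)$. We keep both assumptions of the original work.

\begin{assumption}\label{assumption1}
The kernel $K$ is given to the learner.
\end{assumption}

\begin{assumption}\label{assumption2}
The learner observes $\Fcal$ only by calling an oracle $\Ocal$, and $\norm{\Ocal(u)-\Fcal(u)}\leq\varepsilon$ for every $u\in L^2(\Xcal)$.
\end{assumption}

\noindent The oracle need not be linear, and its errors may be adversarial.

\section{Upper Bound Under Active Data Collection}
An active learner may call the oracle on any $n$ functions of its choice. The following is Theorem~1 of \citet{subedi2025benefits}.

\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumptions \ref{assumption1} and \ref{assumption2}, there are a deterministic choice of $n$ queries and a deterministic estimation rule such that, for every bounded linear operator $\Fcal$,
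\[
\sup_{\mu\in\Pcal(K)}\ \expect_{v\sim\mu}\Big[\norm{\widehat{\Fcal}_n(v)-\Fcal(v)}^2\Big]
\leq \varepsilon^2\sum_{j=1}^n\lambda_j+\norm{\Fcal}_{\op}^2\sum_{j>n}\lambda_j .
\]
\end{theorem}

\subsection{Data Collection Strategy and The Estimator}
We use the original strategy. The learner queries $\varphi_1,\ldots,\varphi_n$ and returns the bounded linear operator
\begin{equation}\label{eq:estimator}
\widehat{\Fcal}_n(u):=\sum_{j=1}^n\inner{u}{\varphi_j}\,\Ocal(\varphi_j).
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:proof}
\begin{proof}
Let $v\sim\mu\in\Pcal(K)$ and put $c_j:=\inner{v}{\varphi_j}$. We have $\expect|v(x)v(y)|\leq\max_z K(z,z)$ by Cauchy--Schwarz, and each $\varphi_j$ is integrable because $\nu$ is finite. Hence Fubini's theorem gives
\begin{equation}\label{eq:orth}
\expect[c_ic_j]=\int_{\Xcal}\int_{\Xcal}K(x,y)\,\varphi_i(x)\,\varphi_j(y)\,d\nu(x)\,d\nu(y)
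=\inner{\Ical_K\varphi_i}{\varphi_j}=\lambda_j\,\indicator[i=j].
\end{equation}
The operator $A:=\widehat{\Fcal}_n-\Fcal$ is bounded and $(\varphi_j)$ is an orthonormal basis, so every realization of $v$ satisfies $Av=\lim_{m}\sum_{j\leq m}c_j\,A\varphi_j$ in $L^2(\Xcal)$. By Fatou's lemma and \eqref{eq:orth},
\begin{equation}\label{eq:fatou}
\expect\norm{Av}^2\leq\liminf_{m\to\infty}\sum_{i,j\leq m}\expect[c_ic_j]\,\inner{A\varphi_i}{A\varphi_j}
=\sum_{j\geq1}\lambda_j\norm{A\varphi_j}^2 .
\end{equation}
For $j\leq n$, the vector $A\varphi_j=\Ocal(\varphi_j)-\Fcal(\varphi_j)$ has norm at most $\varepsilon$. For $j>n$, the vector $A\varphi_j=-\Fcal(\varphi_j)$ has norm at most $\norm{\Fcal}_{\op}$. Substituting in \eqref{eq:fatou} proves the theorem.
\end{proof}

\subsection{Examples}
\subsubsection{A Case of Equality}
The bound cannot be improved for the estimator \eqref{eq:estimator}. Take $\Fcal=M\identity$ with $M>0$, and $\Ocal(u)=Mu+\varepsilon\varphi_1$. Then
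\[
\norm{Av}^2=\varepsilon^2\Big(\sum_{j\leq n}c_j\Big)^2+M^2\sum_{j>n}c_j^2 ,
\]
and by \eqref{eq:orth} its expectation equals the bound in Theorem~\ref{thm:upper}.

\subsubsection{RBF Kernel on $\reals^d$}
Continuity of $K$ and compactness of $\Xcal$ served only to make $\Ical_K$ compact and to justify Fubini's theorem. For a measurable covariance kernel on any Borel set, both points follow if $s(x):=\sqrt{K(x,x)}$ belongs to $L^2(\Xcal)$. Indeed, $|K(x,y)|\leq\expect|v(x)v(y)|\leq s(x)s(y)$, and each $s\varphi_j$ is integrable. The same proof therefore covers the RBF kernel on all of $\reals^d$ with a Gaussian base measure, where $s\equiv1$. No approximate localization to a compact set, as in \citet[Appendix B.2]{subedi2025benefits}, is required.

\subsection{Comparison to Earlier Arguments}
The original proof \citep[Appendices A.2--A.5]{subedi2025benefits} expands $v$ in the same eigenfunctions. It truncates at a level $m>n$ and bounds the risk by a main term, a remainder, and a cross term, the last through Cauchy--Schwarz. It then splits the main term into oracle error, unqueried directions, and a second cross term. The remainder is removed by the Karhunen--Lo\`eve theorem, which asserts mean-square convergence uniformly over $\Xcal$ and rests on Mercer's theorem. Formula \eqref{eq:fatou} replaces all of these steps, and \eqref{eq:orth} proves directly the one property of the coefficients that is still needed.

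One can also deduce Theorem~\ref{thm:upper} from the identity $\expect\norm{Av}^2=\norm{AC^{1/2}}_{\mathrm{HS}}^2$, after identifying $C$ with $\Ical_K$ by the calculation in \eqref{eq:orth}. Citing the identity, however, leaves the passage to the limit inside the citation. Its usual proofs either establish $\expect\norm{v}^2<\infty$ to obtain an integrable majorant, or pass to the adjoint of $A$ and rearrange a double Parseval expansion. The saving over this route is smaller than the saving over the original proof, and it comes from proving only the direction that the theorem uses. Section~\ref{sec:proof} needs no majorant, adjoint, trace, or operator square root. It does not even use that $\sum_j\lambda_j$ is finite.

\section{Lower Bound on Passive Learning}
A passive learner sees only $(v_i,\Fcal(v_i))_{i\leq n}$, where the $v_i$ are i.i.d.\ from some $\mu\in\Pcal(K)$ and the oracle is exact. Its estimation rule may be randomized, may depend on $\mu$, and may return a nonlinear map. We require only the measurability needed to define its risk.

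\begin{theorem}[Lower Bound]\label{thm:lower}
Fix a continuous covariance kernel $K$, a budget $n\geq1$, and numbers $M>0$ and $\eta\in(0,1)$. There is a $\mu\in\Pcal(K)$ such that, for every passive estimation rule, one of the two operators $\Fcal=\pm M\identity$ satisfies
\[
\expect_{v_{1:n}\sim\mu^n}\ \expect_{v\sim\mu}\Big[\norm{\widehat{\Fcal}_n(v)-\Fcal(v)}^2\Big]
\geq(1-\eta)\,\norm{\Fcal}_{\op}^2\sum_{j\geq1}\lambda_j .
\]
For a randomized rule, the expectation also includes its internal randomness.
\end{theorem}

Taking $\eta=1/2$ gives the bound $\frac12\norm{\Fcal}_{\op}^2\sum_{j\leq m}\lambda_j$ of \citet[Theorem 2]{subedi2025benefits}, with one distribution serving for all $m$. Their statement lists the operator before the rule, but their proof chooses it after the rule, as we do. This minimax order is necessary, since a rule that always outputs a given $\Fcal$ has zero risk on that operator. The zero estimator has risk at most $M^2\sum_j\lambda_j$ whenever $\norm{\Fcal}_{\op}\leq M$, so the limiting constant $1$ is optimal. Appendix~\ref{appdx:lower} contains the proof.

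\section{Discussion and Future Work}
We have shown that the active learning bound follows from uncorrelated coefficients and Fatou's lemma. The argument needs only lower semicontinuity of the loss, so it also reaches unbounded targets. Suppose $\Fcal$ is a closed linear operator whose domain contains every $\varphi_j$, and set $\norm{Au}=\infty$ outside this domain. Bounded sequences in $L^2(\Xcal)$ have weakly convergent subsequences and the graph of $A$ is weakly closed, so $u_m\to u$ implies $\norm{Au}\leq\liminf_m\norm{Au_m}$. Thus \eqref{eq:fatou} still holds, and an oracle that is $\varepsilon$-accurate on the queries yields a risk of at most $\varepsilon^2\sum_{j\leq n}\lambda_j+\sum_{j>n}\lambda_j\norm{\Fcal(\varphi_j)}^2$. Linearity, on the other hand, is essential to \eqref{eq:fatou}. The question of \citet{subedi2025benefits} about fast rates for nonlinear operators calls for a different argument.

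\appendix

\section{Proof of Lower Bound}\label{appdx:lower}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take any process $u$ with law in $\Pcal(K)$, and an independent Bernoulli variable $B$ with mean $p:=\eta/n$. The process $v:=Bu/\sqrt{p}$ is centered and has covariance $K$, so its law $\mu$ lies in $\Pcal(K)$.

With probability $(1-p)^n\geq1-\eta$, all $n$ training inputs have $B=0$. The data then consist of $n$ copies of $(0,0)$, whichever sign $\Fcal$ has. Let $G$ be the output of the rule on these data. Its law does not depend on the sign, and the parallelogram law gives
\[
\tfrac12\norm{G(v)-Mv}^2+\tfrac12\norm{G(v)+Mv}^2=\norm{G(v)}^2+M^2\norm{v}^2\geq M^2\norm{v}^2 .
\]
The test input is independent of the training inputs, so the risks for $M\identity$ and $-M\identity$ average to at least $(1-\eta)M^2\expect\norm{v}^2$. Finally, $\expect\norm{v}^2=\sum_j\expect[c_j^2]=\sum_j\lambda_j$ by Parseval's identity, monotone convergence, and \eqref{eq:orth}.
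\end{proof}

For completeness, we recall the standard reason why $\Pcal(K)$ is nonempty. Let $g$ be any centered process with covariance $K$. By compactness of $\Xcal$ and uniform continuity of $K$, there are Borel maps $\pi_k:\Xcal\to\Xcal$ of finite range with $\expect|g(\pi_k(x))-g(x)|^2\leq2^{-k}$ for all $x$. Summing over $k$ shows that $g(\pi_k(x))\to g(x)$ almost surely for each $x$. Define $u(x):=\lim_k g(\pi_k(x))$ where a finite limit exists, and $u(x):=0$ elsewhere. Then $u$ is jointly measurable and centered, with covariance $K$. Since $\expect\int_{\Xcal} u^2\,d\nu=\int_{\Xcal} K(x,x)\,d\nu(x)<\infty$, setting $u=0$ on a null event puts every path in $L^2(\Xcal)$.

\end{document}
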